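\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bz}{\boldsymbol{z}}

\begin{document}

\title{The Worst-Case Energy Price of No-Regret Offloading under Arbitrary Fog Accessibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning-aided offloading promises near-optimal latency under long-term energy budgets, provided that the set of accessible fog nodes is stationary. We determine what this promise costs when that set follows an arbitrary sequence fixed in advance. Join two nodes, the IoT device included, if they can be accessible together, and let $\Ed$ be the resulting set of edges. Suppose that tasks come in $k$ types, each fixing the task size and the energy coefficients, that arrivals are bounded and independent across slots, and that unit latencies are bounded and i.i.d. By what factor must the budgets be enlarged for an online policy to have no regret against every schedule that meets the original budgets? For every such graph, the answer in the worst case over the coefficients is exactly $k|\Ed|+1$. If arrivals are also identically distributed, as in the LAGO model of Gao \emph{et al.}, the answer lies between $k|\Ed|$ and $k|\Ed|+1$. It is thus quadratic in the number $N$ of fog nodes when all coverage areas overlap, and it does not grow with the horizon $T$. The lower bounds hold even if latencies are known. The upper bound is attained by a scheme that learns them from bandit feedback. Its time-averaged regret is $\tilde O(\sqrt{kN/T})$ against schedules that respect the budgets on every prefix of the horizon.
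\end{abstract}

\begin{IEEEkeywords}
Fog computing, task offloading, energy budgets, sleeping bandits, resource augmentation, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

An IoT device can speed up its tasks by sending them to nearby fog nodes. This costs energy twice, since the device pays for transmission and the fog node pays for processing. Gao \emph{et al.}~\cite{gao} studied this tradeoff when link and processor speeds are unknown and every node has a long-term energy budget. Their scheme, LAGO, combines confidence bounds with virtual queues. They show that it meets every strictly feasible budget vector and has time-averaged regret $O(1/V+\sqrt{(\log T)/T})$, where $V$ is a parameter.

In their model the device can reach only a subset $\N(t)$ of the nodes in slot $t$. Tasks are assumed i.i.d., but no condition is stated for $\N(t)$. The proofs compare LAGO with a stationary policy, which presupposes that accessibility is stationary too. For a moving device this is hard to justify, and without budgets it is unnecessary~\cite{kleinberg}. We ask how far the two guarantees extend without it. They cannot both be kept, so we keep the regret guarantee and measure the loss in energy.

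Three difficulties arise. \emph{First}, the value of a unit of energy depends on which alternatives will be accessible later. A policy that must match every feasible schedule may have to spend the same budget many times. \emph{Second}, the budgets are coupled, because each offloaded task draws on two of them. The usual remedy is exponential pricing, whose overspending guarantee grows with the horizon. \emph{Third}, latencies must be learned, and the estimated order of equally fast nodes may never settle.

\begin{table*}[!t]
\centering
\caption{Guarantees under long-term budgets (the models differ from row to row)}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
& Arbitrary inputs & Benchmark & Performance & Budget factor\\ \hline
\cite{gao} & None in the analysis & Stationary feasible policy & Limiting regret $O(1/V)$ & $1$\\ \hline
\cite{neelyuniversal} & Traffic and channels & Feasible on each short frame & Limiting regret $O(1/V)$ & $1$\\ \hline
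\cite{immorlica} & Rewards and consumption & Fixed distribution & Competitive ratio $\Theta(\log T)$ & $1$\\ \hline
\cite{sarkar25} & Costs and consumption & Fixed feasible action & No regret & $O(\log T)$\\ \hline
This paper & Accessibility, arrival laws on $k$ types & Any feasible plan & No regret & $k|\Ed|+1$, optimal\\ \hline
\end{tabular}
\end{table*}

We resolve the question for systems with finitely many task types. Our contributions are as follows.
\begin{itemize}
\item[$\diamond$] \textbf{Lower Bound:} Let $k$ be the number of types and $\Ed$ the set of node pairs that can be accessible together. On some systems with i.i.d.\ tasks and known latencies, no policy avoids regret with a budget factor below $k|\Ed|$. If arrivals may pause, the threshold is $k|\Ed|+1$. The hard system depends on how closely the threshold is approached.
\item[$\diamond$] \textbf{Algorithm Design:} We propose \emph{Token-Aided Frugal Offloading} (TAFO). It controls energy by a matching rule that needs only a ranking of the nodes. Its single virtual queue records latency debt.
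\item[$\diamond$] \textbf{Matching Upper Bound:} Whenever the budgets are feasible, the long-term consumption of TAFO is at most $k|\Ed|+1$ times each budget. For fixed $k$, its regret against schedules that respect the budgets on every prefix has the order of the learning term in~\cite{gao}, up to a factor $\sqrt{\log\log T}$.
\item[$\diamond$] \textbf{Examples:} We evaluate the factor for common topologies. We also show that no fixed enlargement of the budgets repairs LAGO itself, even with one fog node and one type.
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:model} and~\ref{sec:problem} set up the model and the problem. Section~\ref{sec:alg} describes TAFO, Section~\ref{sec:analysis} states the theorems, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendices.

\section{Related Work}\label{sec:related}

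Table~\ref{tab} summarizes the closest guarantees.

\textbf{Learning-Aided Control:}
LAGO builds on Li \emph{et al.}~\cite{li}, who combine UCB estimates~\cite{auer} with virtual queues~\cite{neely} and assume i.i.d.\ availability. Queue-based methods tolerate arbitrary inputs if the benchmark must be feasible on short windows~\cite{neelyuniversal,liakopoulos}. Our benchmark may instead save energy for as long as it wishes, as the long-term constraint of~\cite{gao} permits.

\textbf{Adversarial Long-Term Constraints:}
Mannor \emph{et al.}~\cite{mannor} showed that no regret and exact long-term feasibility are incompatible in general. One response is to accept a fraction of the optimum, as in adversarial bandits with knapsacks~\cite{immorlica} and in allocation with replenishable budgets~\cite{chiefari}. The other is to overspend. Sarkar and Sinha~\cite{sarkar25} obtain sublinear regret with a budget factor $O(\log T)$, and they treat adversarial contexts in~\cite{sarkar26}. In our model the latency laws are stationary and the types are finite in number. We show that the optimal long-term factor is then free of the horizon and of all numerical coefficients, and we find its value.

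\textbf{Competitive Analysis:}
Without a latency objective, the problem resembles online load balancing, where the optimal factor is $\Theta(\log N)$~\cite{azar,aspnes}. For one resource sold at $m$ known fares, Ball and Queyranne~\cite{ball} found the optimal competitive ratio, which tends to $1/m$ as the fares separate. Ma and Simchi-Levi~\cite{ma} extended this theory to online matching. Our lower bound uses the ladder of rising values from~\cite{ball,immorlica}. Its new element is that accessibility alone generates a separate rung for every edge and type.

Our upper bound also borrows ideas. Following the increments of an offline optimum goes back to online metric matching~\cite{kp,kmv}. Lemma~\ref{lem:matching}(a) is a case of Shapley's complementarity theorem~\cite{shapley}, and guarding a risky rule by a running balance resembles conservative bandits~\cite{wu}. The main new step is Lemma~\ref{lem:edges}, which charges all overspending to the edges of the graph with no loss from the number of budgets.

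\section{System Model}\label{sec:model}

\subsection{Basic Model}

We use the system of~\cite{gao}, with finitely many task types. The nodes are $\N=\{0,1,\dots,N\}$, where $0$ is the device and $N\ge1$. Put $K=N+1$. The \emph{coverage graph} $G=(\N,\Ed)$ joins the device to every fog node, and it joins two fog nodes if they can be accessible together. Each slot $t=1,2,\dots$ has three stages.

\textbf{Stage 1:} \emph{Arrivals.}
The device observes the accessible set $\N(t)$, which is a clique of $G$ containing $0$. It also observes an ordered list $\A(t)$ of at most $a$ tasks. Task $i$ has a type $s_i\in\{1,\dots,k\}$. Type $s$ specifies $L_s$ bits, $W_s$ CPU cycles, the energy $\eta_{n,s}\ge0$ per bit sent to node $n$, and the energy $\kappa_{n,s}\ge0$ per cycle on node $n$. Time-varying energy coefficients are thus part of the type. The lists are independent across slots, and their laws may depend on $t$.

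\textbf{Stage 2:} \emph{Decisions.}
The device assigns each task $i\in\A(t)$ to a node $I_i\in\N(t)$.

\textbf{Stage 3:} \emph{Feedback.}
When the slot ends, the device learns the processing rate $F_{i,I_i}$ of each task and, if $I_i>0$, its transmission rate $R_{i,I_i}$.

\subsection{Optimization Objectives}

\textbf{Task Latency:}
The rates are i.i.d.\ across tasks and independent of the arrivals. The reciprocals $1/R_{i,n}\in[0,\rho_{\max}]$ and $1/F_{i,n}\in[0,\phi_{\max}]$ have unknown means $\rho_n$ and $\phi_n$. With $\rho_0=0$, the mean latency of type $s$ on node $n$ is
\[
d_{n,s}=L_s\rho_n+W_s\phi_n .
\]
We write $\bd_s=(d_{n,s})_{n\in\N}$ and choose the unit of latency so that $L_s\rho_{\max}+W_s\phi_{\max}\le1$ for all $s$.

\textbf{Energy Consumption:}
Assigning a type-$s$ task to node $n$ costs node $l$ the energy
\[
u^{(l)}_{n,s}=\kappa_{n,s}W_s\mathbf 1\{l=n\}+\eta_{n,s}L_s\mathbf 1\{l=0,\ n>0\}.
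\]
Let $E_l(t)$ be the total for node $l$ in slot $t$, and let $b_l>0$ be its budget. The long-term constraint with factor $\alpha$ is
\begin{equation}\label{eq:budget}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\Ex[E_l(t)]\le\alpha b_l,\qquad l\in\N .
\end{equation}
The constraint of~\cite{gao} is the case $\alpha=1$.

\section{Problem Formulation}\label{sec:problem}

A \emph{system} consists of $G$, $a$, the types, the laws of the rates, and the budgets. An \emph{environment} consists of a deterministic sequence $\{\N(t)\}$ and the laws of the lists $\A(t)$. A \emph{policy} decides, possibly at random, from what it has observed so far. It is not told the environment.

A \emph{plan} gives, for each slot $t$, a randomized rule that maps $\A(t)$ to nodes $\sigma_i\in\N(t)$. Different slots use independent randomness. The rules may be tailored to the whole environment and to the true means. Any scheme that does not foresee the realized rates has the same expected latency and energy as some plan: take the conditional law of its decisions given $\A(t)$.

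A plan is \emph{feasible} if it satisfies~\eqref{eq:budget} with $\alpha=1$. Feasibility says nothing about a finite horizon. We therefore call a plan \emph{within budget up to $T$} if, for all $t\le T$ and all $l$, its expected consumption on node $l$ in the first $t$ slots is at most $b_lt$. The regret of a policy against a plan is
\begin{equation}
R(T)=\frac1T\,\Ex\sum_{t=1}^{T}\sum_{i\in\A(t)}\big(d_{I_i,s_i}-d_{\sigma_i,s_i}\big).
\end{equation}

\textbf{The Optimal Factor:}
A policy \emph{attains factor $\alpha$} on a system if, for every environment and every plan feasible in it, the policy satisfies~\eqref{eq:budget} and has $\limsup_T R(T)\le0$. Let $\alpha^*(G,k)$ be the infimum of the $\alpha$ such that every system with graph $G$ and $k$ types has a policy attaining $\alpha$. Define $\alpha^*_{\rm iid}(G,k)$ in the same way, using only environments with i.i.d.\ lists. In both definitions the policy may depend on the system, and so it may know the latencies.

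\section{Algorithm Design}\label{sec:alg}

Algorithm~\ref{alg} states TAFO. It needs neither the graph $G$ nor the horizon.

\subsection{Energy Control with Tokens}

Define the \emph{sustainable rate} of type $s$ on node $n$ by
\begin{equation}\label{eq:rate}
c_{n,s}=\min\Big\{a,\ \min_{l\in\N}b_l/u^{(l)}_{n,s}\Big\}>0,
\end{equation}
where $b_l/0=\infty$. For type $s$, node $n$ is \emph{tighter} than node $n'$ if $(c_{n,s},n)$ is lexicographically smaller than $(c_{n',s},n')$.

For each type $s$ we form a bipartite graph between the tasks of that type and the \emph{tokens} $(n,q)$, where $n\in\N$ and $q=1,2,\dots$. A task of slot $t$ is adjacent to $(n,q)$ if
\[
n\in\N(t)\quad\text{and}\quad q\le\lceil c_{n,s}t\rceil .
\]
For $U\subseteq\N$, the tokens of $U$ are those with $n\in U$. Set $\chi_i(U)=1$ if adding task $i$ to the earlier tasks of its type increases the size of a maximum matching into the tokens of $U$. Otherwise set $\chi_i(U)=0$. These values do not depend on any offloading decision.

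Given a ranking of the nodes, let $U_r$ consist of the first $r$ nodes. The \emph{level} $r_i$ of task $i\in\A(t)$ is the least $r$ with $\chi_i(U_r)=1$, or $K$ if there is none. The set $U_{r_i}\cap\N(t)$ is nonempty, and its least tight node is the \emph{frugal choice} for task $i$.

For $\bz\in[0,1]^{\N}$ we also define the \emph{marginal latency}
\begin{equation}\label{eq:mu}
\mu_i(\bz)=\min\big\{\theta\in[0,1]:\chi_i(\{n:z_n\le\theta\})=1\big\},
\end{equation}
with the value $1$ if the set is empty.

\textit{Remark 1:}
The tokens relax the energy constraints, because each node--type pair is treated as if it had the budgets to itself. The number $\mu_i(\bd_s)$ is what task $i$ adds to the offline cost of this relaxation. Under the true ranking, the frugal choice is never slower than that. It can use a node whose tokens are exhausted, if earlier tasks could in hindsight have gone elsewhere.

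\subsection{Online Learning with a Latency Queue}

Let $h_n(t)$ count the tasks sent to node $n$ before slot $t$. Let $\bar d_{n,s}(t)$ be $d_{n,s}$ with $\rho_n$ and $\phi_n$ replaced by their empirical means. Put $\beta_t=2\log(2aKt)$, $\lambda_t=\log\log(t+15)$, and
\begin{gather}
w_n(t)=\sqrt{\beta_t/h_n(t)},\qquad \tau_t=\sqrt{\beta_t\lambda_t/t},\nonumber\\
\hat d_{n,s}(t)=[\bar d_{n,s}(t)-w_n(t)]^+ .\label{eq:lcb}
\end{gather}
If $h_n(t)=0$, set $\bar d_{n,s}(t)=\hat d_{n,s}(t)=0$ and $w_n(t)=\infty$. We omit $t$ when the slot is clear.

\begin{algorithm}[!t]
\caption{Token-Aided Frugal Offloading (TAFO)}\label{alg}
\begin{algorithmic}[1]
\State Set $Q\gets0$.
\For{$t=1,2,\dots$ and each $i\in\A(t)$ in order}
\State Put $s=s_i$ and add $i$ to the token graph of type $s$.
\If{some $n\in\N(t)$ has $h_n(t)<\sqrt{t/K}$}
\State $I_i\gets n$. \Comment{probe}
\Else
\State Rank all nodes by increasing $\bar d_{n,s}+n\,t^{-1/10}$.
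\State $f_i\gets$ the frugal choice under this ranking.
\State $g_i\gets$ a node of $\N(t)$ with least $\hat d_{n,s}$.
\If{$Q\ge1$ and $\hat d_{f_i,s}-\hat d_{g_i,s}>\tau_t$}
\State $I_i\gets g_i$. \Comment{override}
\Else
\State $I_i\gets f_i$.
\EndIf
\State $\delta_i\gets\hat d_{I_i,s}-\mu_i(\hat{\bd}_s)$ and $Q\gets[Q+\delta_i]^+$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\textit{Remark 2:}
The offsets $n\,t^{-1/10}$ make the ranking settle even when mean latencies are equal. On their own they are far too large for a square-root regret bound. The queue $Q$ records the latency that the frugal choices may have lost, and overrides keep this debt small. We show that overrides affect a vanishing fraction of the tasks.

Each decision needs $O(K)$ maximum matchings on graphs with $O(aKt)$ vertices. TAFO therefore runs in polynomial time, but it is much heavier than LAGO.

\section{Theoretical Analysis}\label{sec:analysis}

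All results concern the model of Section~\ref{sec:model}.

\subsection{Energy Consumption Bound}

\begin{theorem}\label{thm:energy}
In every environment that admits a feasible plan, TAFO satisfies~\eqref{eq:budget} with $\alpha=k|\Ed|+1$.
\end{theorem}

The proof compares the frugal choices under a fixed ranking with a feasible plan. We close the set of overused nodes under passing to tighter neighbors, and we charge the excess to the edges that meet this closure. Each edge pays at most one budget per type. We then show that learning changes only $o(T)$ decisions. See Appendix~\ref{app:energy}.

\textit{Remark 3:}
No slack in the budgets is required. The proof uses the coefficients $u^{(l)}_{n,s}$ only through their nonnegativity and~\eqref{eq:rate}, so it applies to any finite number of budgets. Like~\eqref{eq:budget}, the guarantee is asymptotic. Convergence may be slow, and it depends on the gaps between the mean latencies.

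\subsection{Regret Bound}

\begin{theorem}\label{thm:regret}
Against every feasible plan, TAFO has $\limsup_TR(T)\le0$. Against every plan that is within budget up to $T$,
\begin{equation}\label{eq:regret}
R(T)\le 2a\sqrt{\frac{kK}{T}}+10a\sqrt{\frac{K\beta_T}{T}}+2a\sqrt{\frac{\beta_T\lambda_T}{T}} .
\end{equation}
\end{theorem}

The marginal latencies sum to at most the latency of the plan, up to the plan's random overdraft. The queue bounds the amount by which TAFO exceeds this sum. See Appendix~\ref{app:regret}.

\textit{Remark 4:}
The three terms in~\eqref{eq:regret} come from the overdraft, from learning, and from the override threshold. None depends on the budgets, the energy coefficients, or the latency gaps.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Fix $G$, $k$, $p\in\{0,1\}$, and $\alpha<k|\Ed|+p$. There are a constant $\gamma>0$ and a system with graph $G$, $k$ types, $a=1$, and deterministic rates, with the following property. For every policy there are an environment and a plan such that:
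\begin{enumerate}
\item for all $t$ and $l$, the plan's expected consumption on node $l$ in the first $t$ slots is at most $(1-\gamma)b_lt$;
\item the policy violates~\eqref{eq:budget} at the device, or $\limsup_TR(T)\ge\gamma$.
\end{enumerate}
At most two fog nodes are accessible in any slot. If $p=0$, every slot has one task of uniformly random type. If $p=1$, the same holds except that some slots have no task.
\end{theorem}

The environment alternates long quiet periods with short ladders of $k|\Ed|$ rungs. On each rung, energy buys far more latency than on the previous one. The ladder may end at any rung, so the policy must spend nearly the whole saved budget on each. See Appendix~\ref{app:lower}. Together, the three theorems give our main result.

\begin{corollary}\label{cor}
For every coverage graph $G$ and every $k\ge1$,
\begin{gather*}
\alpha^*(G,k)=k|\Ed|+1,\\
k|\Ed|\le\alpha^*_{\rm iid}(G,k)\le k|\Ed|+1 .
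\end{gather*}
\end{corollary}

\textit{Remark 5:}
The constant $\gamma$ does not depend on the policy. Hence, once $k|\Ed|\ge2$, no family of policies has both guarantees of~\cite{gao} under arbitrary accessibility, even with i.i.d.\ tasks and energy coefficients. The restriction to finitely many types is also needed: for $N=1$ we have $\alpha^*_{\rm iid}\ge k$, so no factor works for all $k$.

\textit{Remark 6:}
Corollary~\ref{cor} is a worst-case statement. The coefficients of the hard systems span many orders of magnitude, and $\gamma$ is correspondingly small. A particular system may need a much smaller factor.

\section{Examples}\label{sec:examples}

\subsection{Effect of the Topology}

If the fog nodes have disjoint coverage areas, then $G$ is a star and $\alpha^*=kN+1$. If they lie along a road and only consecutive areas overlap, then $\alpha^*=k(2N-1)+1$. If all areas overlap, then $\alpha^*=kN(N+1)/2+1$.

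\subsection{Why Every Edge Costs a Budget}

As an illustration, let $G$ be a triangle and $k=1$. Node $2$ is the fastest and the most expensive to reach. Local processing is the slowest and is free. Only the device's budget binds. After a long period without fog access, nodes $1$ and $2$ hold $C_1\gg C_2$ tokens, and either stock is worth the whole saved budget. Consider three short bursts, ignoring the tokens issued during them.

First, $C_2$ tasks can reach all nodes, and the frugal rule sends them to node $2$. Next, $C_2$ tasks can reach $\{0,2\}$. In hindsight the first burst could have used node $1$, so these tasks have level $2$ and go to node $2$ as well. Finally, $C_1-C_2$ tasks can reach $\{0,1\}$, and they go to node $1$. Nearly three budgets have been spent.

\subsection{LAGO with Enlarged Budgets}

One might hope to attain some finite factor by running LAGO with budgets $\alpha b_l$. This fails because its queues discard unused budget.

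\begin{proposition}
For every $\alpha\ge1$ there are a system with $N=k=1$, an environment with one task per slot, and a feasible plan with the following property. For every $V>0$, LAGO run with budgets $\alpha b_l$ has $\liminf_TR(T)\ge3/(80\alpha)$.
\end{proposition}

\begin{IEEEproof}
Omit the type index. Take $L=W=1$, $\kappa_0=\eta_1=0$, $\kappa_1=1$, $b_0=b_1=1/(4\alpha)$, and deterministic latencies $d_0=1/2$ and $d_1=1/4$. In epoch $q=1,2,\dots$, node $1$ is inaccessible for $\lceil4\alpha q\rceil$ slots and then accessible for $q$ slots. Offloading whenever possible is feasible, and it is optimal in every slot.

LAGO updates $Q_1(t+1)=[Q_1(t)-1/4]^++E_1(t)$. It prices local processing at no more than $V$ and offloading at no less than $Q_1(t)$, and it takes the cheaper option. Hence $Q_1(t)\le V+1$, and LAGO offloads at most $q/4+V+1$ tasks in epoch $q$. It loses at least $3q/16-(V+1)/4$ in this epoch, which has at most $5\alpha q+1$ slots. The last epoch before $T$ has length $o(T)$, so summing over epochs proves the claim.
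\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

With $k$ task types and arbitrary accessibility, no-regret offloading costs, in the worst case, one extra budget for each type and each edge of the coverage graph. Not knowing the latencies does not raise this factor. For i.i.d.\ arrivals our bounds differ by one, and we have not closed that gap. It also remains open whether the same factor can be attained with a finite-time energy bound that is uniform over the latency gaps.

\begin{thebibliography}{99}
\bibitem{gao} X. Gao, X. Huang, Z. Shao, and Y. Yang, ``Green offloading in fog-assisted IoT systems: An online perspective integrating learning and control,'' arXiv:2008.00199, 2020.
\bibitem{kleinberg} R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, ``Regret bounds for sleeping experts and bandits,'' \emph{Mach. Learn.}, vol. 80, 2010.
\bibitem{neelyuniversal} M. J. Neely, ``Universal scheduling for networks with arbitrary traffic, channels, and mobility,'' in \emph{Proc. IEEE CDC}, 2010.
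\bibitem{immorlica} N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins, ``Adversarial bandits with knapsacks,'' \emph{J. ACM}, vol. 69, 2022.
\bibitem{sarkar25} D. Sarkar and A. Sinha, ``Online learning for approximately-convex functions with long-term adversarial constraints,'' arXiv:2508.16992, 2025.
\bibitem{li} F. Li, J. Liu, and B. Ji, ``Combinatorial sleeping bandits with fairness constraints,'' in \emph{Proc. IEEE INFOCOM}, 2019.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, and P. Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Mach. Learn.}, vol. 47, 2002.
\bibitem{neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{liakopoulos} N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos, ``Cautious regret minimization: Online optimization with long-term budget constraints,'' in \emph{Proc. ICML}, 2019.
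\bibitem{mannor} S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, ``Online learning with sample path constraints,'' \emph{J. Mach. Learn. Res.}, vol. 10, 2009.
\bibitem{chiefari} E. F. Chiefari, F. E. Stradi, and A. Marchesi, ``Online resource allocation with replenishable budgets,'' arXiv:2609.35384, 2026.
\bibitem{sarkar26} D. Sarkar and A. Sinha, ``A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression,'' arXiv:2602.05019, 2026.
\bibitem{azar} Y. Azar, J. Naor, and R. Rom, ``The competitiveness of on-line assignments,'' \emph{J. Algorithms}, vol. 18, 1995.
\bibitem{aspnes} J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, ``On-line routing of virtual circuits with applications to load balancing and machine scheduling,'' \emph{J. ACM}, vol. 44, 1997.
\bibitem{ball} M. O. Ball and M. Queyranne, ``Toward robust revenue management: Competitive analysis of online booking,'' \emph{Oper. Res.}, vol. 57, 2009.
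\bibitem{ma} W. Ma and D. Simchi-Levi, ``Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios,'' \emph{Oper. Res.}, vol. 68, 2020.
\bibitem{kp} B. Kalyanasundaram and K. Pruhs, ``Online weighted matching,'' \emph{J. Algorithms}, vol. 14, 1993.
\bibitem{kmv} S. Khuller, S. G. Mitchell, and V. V. Vazirani, ``On-line algorithms for weighted bipartite matching and stable marriages,'' \emph{Theor. Comput. Sci.}, vol. 127, 1994.
\bibitem{shapley} L. S. Shapley, ``Complements and substitutes in the optimal assignment problem,'' \emph{Naval Res. Logist. Quart.}, vol. 9, 1962.
\bibitem{wu} Y. Wu, R. Shariff, T. Lattimore, and C. Szepesv\'ari, ``Conservative bandits,'' in \emph{Proc. ICML}, 2016.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:energy}}\label{app:energy}

\subsection{Properties of the Token Graph}

Call node $n$ \emph{pivotal} for task $i$ if $\chi_i(U\cup\{n\})\ne\chi_i(U)$ for some $U$. Then $\chi_i(U)$ depends only on the pivotal nodes in $U$.

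\begin{lemma}\label{lem:matching}
(a) If $U\subseteq U'$, then $\chi_i(U)\le\chi_i(U')$.

(b) For all $U$, $s$, and $t$, the type-$s$ tasks of the first $t$ slots that have $\chi_i(U)=1$ can be matched simultaneously to tokens of $U$.

(c) In the first $t$ slots, the number of tasks for which $n$ is pivotal is at most $2^N$ times the number of tasks to which $n$ is accessible.
\end{lemma}

\begin{IEEEproof}
(a) Suppose $\chi_i(U)=1$, and let $A$ be the set of earlier tasks of the same type. Let $\mathcal M$ be a maximum matching of $A\cup\{i\}$ into the tokens of $U$. It covers $i$. Let $\mathcal M'$ be a maximum matching of $A$ into the tokens of $U'$.

The component of $i$ in $\mathcal M\triangle\mathcal M'$ is a path that starts with an edge of $\mathcal M$. Every token on it is covered by $\mathcal M$ and so belongs to $U$. If the path ended with an edge of $\mathcal M'$, exchanging edges along it would turn $\mathcal M$ into an equally large matching of $A$ into the tokens of $U$. This contradicts $\chi_i(U)=1$. So the path ends with an edge of $\mathcal M$ and augments $\mathcal M'$, which gives $\chi_i(U')=1$.

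(b) Maintain a maximum matching as the tasks arrive. If $\chi_i(U)=0$, leave it unchanged. If $\chi_i(U)=1$, there is an augmenting path. It has $i$ as an endpoint, because the matching was maximum before $i$ arrived. Augmenting along it matches $i$ and keeps all matched tasks matched.

(c) Fix a type and a set $U\not\ni n$. By (a), each difference $\chi_i(U\cup\{n\})-\chi_i(U)$ is $0$ or $1$. Summed over the tasks of this type, these differences give the gain in maximum matching size from adding the tokens of $n$. That gain is at most the number of those tasks to which $n$ is accessible. Sum over the types and the $2^N$ sets $U$.
\end{IEEEproof}

For $i\in\A(t)$, the equality $\chi_i(U)=1$ implies that $U$ meets $\N(t)$. Together with (a), this gives
\begin{equation}\label{eq:mono}
\min_{n\in\N(t)}z_n\le\mu_i(\bz)\le\mu_i(\bz')\quad\text{whenever }\bz\le\bz'.
\end{equation}

The \emph{true ranking} for type $s$ orders the nodes lexicographically by $(d_{n,s},n)$. Let $f_i^*$ be the frugal choice for task $i$ under the true ranking of its type $s$. Every set $\{n:d_{n,s}\le\theta\}$ is an initial segment of this ranking. If $\chi_i$ equals $1$ on it, then it contains $U_{r_i}$ and hence $f_i^*$. As all latencies are at most $1$, we get
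\begin{equation}\label{eq:frugal}
d_{f_i^*,s}\le\mu_i(\bd_s).
\end{equation}

\subsection{The Overdraft of a Plan}

Run a plan on the same arrivals as TAFO. Let $y_{n,s}(t)$ count the type-$s$ tasks that it sends to node $n$ in the first $t$ slots. For a horizon $T$, put
\[
\Gamma_{n,s}=\max_{t\le T}\big[y_{n,s}(t)-\lceil c_{n,s}t\rceil\big]^+,\qquad
\Gamma(T)=\sum_{n,s}\Gamma_{n,s}.
\]

\begin{lemma}\label{lem:overdraft}
If the plan is within budget up to $T$, then $\Ex\Gamma(T)\le2a\sqrt{kKT}$. If it is feasible, then $\Ex\Gamma(T)=o(T)$.
\end{lemma}

\begin{IEEEproof}
The process $y_{n,s}$ has independent increments in $[0,a]$, so $\operatorname{Var}y_{n,s}(T)\le a\,\Ex y_{n,s}(T)$. Doob's $L^2$ inequality gives
\[
\Ex\max_{t\le T}|y_{n,s}(t)-\Ex y_{n,s}(t)|\le2\sqrt{a\,\Ex y_{n,s}(T)} .
\]
Since $\sum_{n,s}y_{n,s}(T)\le aT$, the Cauchy--Schwarz inequality yields
\[
\Ex\Gamma(T)\le2a\sqrt{kKT}+\sum_{n,s}\max_{t\le T}\big[\Ex y_{n,s}(t)-c_{n,s}t\big]^+ .
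\]
We have $y_{n,s}(t)\le at$. Also, $u^{(l)}_{n,s}y_{n,s}(t)$ is at most the plan's consumption on node $l$ in the first $t$ slots. By~\eqref{eq:rate}, $\Ex y_{n,s}(t)\le c_{n,s}t$ for $t\le T$ in the first case, and $\Ex y_{n,s}(t)\le c_{n,s}t+o(t)$ in the second. The last sum is therefore $0$ or $o(T)$, respectively.
\end{IEEEproof}

\subsection{Charging the Excess to Edges}

Fix a type and a horizon $T$, and omit both from the notation. Let $x_n$ count the tasks of this type with $f_i^*=n$. Put $y_n=y_{n,s}(T)$ and $C_n=\max\{\lceil c_nT\rceil,y_n\}$. Write $x(X)=\sum_{n\in X}x_n$, and define $y(X)$ likewise. For an edge $e$, let $e^-$ denote its tighter endpoint.

\begin{lemma}\label{lem:edges}
On every sample path,
\[
\sum_{n\in\N}\frac{[x_n-y_n]^+}{c_n}\le\sum_{e\in\Ed}\frac{C_{e^-}}{c_{e^-}} .
\]
\end{lemma}

\begin{IEEEproof}
For $\theta>0$ let $X=\{n:x_n>y_n,\ 1/c_n>\theta\}$. Let $Y$ be the smallest superset of $X$ that contains all tighter neighbors of its members. Every $n\in Y$ has $1/c_n>\theta$. Moreover,
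\begin{equation}\label{eq:split}
x(X)-y(X)\le\big(x(Y)-y(Y)\big)+y(Y\setminus X).
\end{equation}

\emph{Edges inside $Y$.} Each node of $Y\setminus X$ is the tighter endpoint of an edge with both ends in $Y$. Different nodes give different edges. Therefore
\begin{equation}\label{eq:inside}
y(Y\setminus X)\le\sum_{e\subseteq Y}C_{e^-}.
\end{equation}

\emph{Edges leaving $Y$.} Consider the tasks with $f_i^*\in Y$. Those whose accessible set lies inside $Y$ are also sent to $Y$ by the plan, so there are at most $y(Y)$ of them. Label each remaining task by its first-ranked accessible node $j\notin Y$.

Let task $i$ have label $j$. Its accessible set is a clique, so $j$ is a neighbor of $f_i^*\in Y$. Since $j\notin Y$, node $j$ is less tight than $f_i^*$. The frugal rule chose $f_i^*$ nevertheless, so $j\notin U_{r_i}$. In particular $r_i<K$, and hence $\chi_i(U_{r_i})=1$. Let $U^{j}$ be the set of nodes ranked before $j$. It contains $U_{r_i}$, so Lemma~\ref{lem:matching}(a) gives $\chi_i(U^{j})=1$.

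By Lemma~\ref{lem:matching}(b), all tasks with label $j$ can be matched simultaneously to tokens of $U^{j}$. For each of them, every accessible node of $U^{j}$ is a neighbor of $j$, and it lies in $Y$ by the choice of the label. At most $C_n$ tokens of node $n$ are adjacent to tasks of the first $T$ slots. So the number of tasks with label $j$ is at most $\sum_{n\in Y:\{n,j\}\in\Ed}C_n$.

An edge with exactly one end in $Y$ has its tighter endpoint in $Y$. Summing over $j\notin Y$ thus gives
\begin{equation}\label{eq:leaving}
x(Y)-y(Y)\le\sum_{e:\,|e\cap Y|=1}C_{e^-}.
\end{equation}

No edge appears in both~\eqref{eq:inside} and~\eqref{eq:leaving}, and every edge that appears has $e^-\in Y$. Hence~\eqref{eq:split} implies
\[
\sum_{n}[x_n-y_n]^+\mathbf 1\{1/c_n>\theta\}\le\sum_{e\in\Ed}C_{e^-}\mathbf 1\{1/c_{e^-}>\theta\}.
\]
Integrate over $\theta\in(0,\infty)$.
\end{IEEEproof}

Let $c_{\min}=\min_{n,s}c_{n,s}$. We have $u^{(l)}_{n,s}\le b_l/c_{n,s}$ and $C_n\le c_nT+1+\Gamma(T)$. Apply Lemma~\ref{lem:edges} to each type. In the first $T$ slots, the consumption of the choices $f_i^*$ on node $l$ exceeds that of the plan by at most
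\[
b_l\,k|\Ed|\Big(T+\frac{1+\Gamma(T)}{c_{\min}}\Big).
\]
Take a feasible plan and use Lemma~\ref{lem:overdraft}. It follows that the choices $f_i^*$ satisfy~\eqref{eq:budget} with $\alpha=k|\Ed|+1$.

\subsection{The Effect of Learning}

Let $\mathcal G_t$ be the event that, at the start of slot $t$, the empirical means of every sampled node $n$ are within $\rho_{\max}w_n$ of $\rho_n$ and within $\phi_{\max}w_n$ of $\phi_n$. The successive samples of a node are i.i.d., and there are at most $at$ of them. Hoeffding's inequality and a union bound give
\begin{equation}\label{eq:good}
\Pr(\mathcal G_t^c)\le4aKt\,e^{-2\beta_t}\le t^{-3}/32 .
\end{equation}
On $\mathcal G_t$, for all $n$ and $s$,
\begin{equation}\label{eq:conf}
|\bar d_{n,s}-d_{n,s}|\le w_n,\qquad d_{n,s}-2w_n\le\hat d_{n,s}\le d_{n,s}.
\end{equation}
In the first $T$ slots, a node is probed only in slots that it enters with fewer than $\sqrt{T/K}$ samples. Hence
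\begin{equation}\label{eq:probes}
\#\{\text{probes in the first $T$ slots}\}\le\sqrt{KT}+aK .
\end{equation}

\begin{lemma}\label{lem:learn}
Almost surely, only $o(T)$ tasks of the first $T$ slots have $I_i\ne f_i^*$.
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:good} and the Borel--Cantelli lemma, we may fix a sample path on which $\mathcal G_t$ holds for all large $t$. Constants below may depend on this path and on the system.

\emph{Step 1: poorly sampled nodes rarely matter.}
Call node $n$ \emph{starved} in slot $t$ if $h_n(t)<t^{1/4}$. In that case $h_n(t')<\sqrt{t'/K}$ whenever $K\sqrt t\le t'\le t$. Every task of such a slot $t'$ to which $n$ is accessible is therefore a probe. By~\eqref{eq:probes}, node $n$ is accessible to only $O(\sqrt t)$ tasks of the first $t$ slots.

For each node, apply Lemma~\ref{lem:matching}(c) at the last slot $t\le T$ in which it is starved. This shows that only $O(\sqrt T)$ tasks of the first $T$ slots have a pivotal node that is starved in their slot.

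Call a task \emph{regular} if it is not a probe, has no starved pivotal node, and lies in a slot $t\ge t_0$. Here $t_0\ge K^2$ is a large constant such that $\mathcal G_t$ holds for all $t\ge t_0$. All but $O(\sqrt T)$ tasks of the first $T$ slots are regular. The nodes accessible to a regular task have $h_n\ge\sqrt{t/K}\ge t^{1/4}$. Thus all its accessible and pivotal nodes satisfy
\[
w_n\le\epsilon_t:=\sqrt{\beta_t}\,t^{-1/8}.
\]

\emph{Step 2: regular tasks have $f_i=f_i^*$.}
Let $\Delta$ be the smallest positive difference $d_{n,s}-d_{n',s}$, or $1$ if there is none. Take $t_0$ so large that, for $t\ge t_0$,
\[
2\epsilon_t<t^{-1/10}\quad\text{and}\quad 2\epsilon_t+Nt^{-1/10}<\Delta .
\]
By~\eqref{eq:conf}, the ranking used by TAFO for a regular task then agrees with the true ranking on the nodes that are accessible or pivotal.

The frugal choice depends only on the order of these nodes. If $\chi_i(\N)=0$, all accessible nodes are candidates. Otherwise, add the pivotal nodes in order until $\chi_i$ becomes $1$. The candidates are the accessible nodes ranked no later than the last node added. Hence $f_i=f_i^*$.

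\emph{Step 3: overrides to a faster node are rare.}
Let $i$ be a regular task of type $s$. On its pivotal nodes we have $d_{n,s}\le\hat d_{n,s}+2\epsilon_t$. So~\eqref{eq:mu} and~\eqref{eq:frugal} give
\[
\mu_i(\hat{\bd}_s)\ge\mu_i(\bd_s)-2\epsilon_t\ge d_{f_i,s}-2\epsilon_t .
\]
Since $\hat d_{I_i,s}\le\hat d_{f_i,s}\le d_{f_i,s}$, it follows that $\delta_i\le2\epsilon_t$.

If $i$ is an override with $d_{g_i,s}<d_{f_i,s}$, then $\hat d_{I_i,s}\le d_{f_i,s}-\Delta$, and so $\delta_i\le2\epsilon_t-\Delta$. At an override we have $Q\ge1$ and $\delta_i\ge-1$, so the queue changes by exactly $\delta_i$. Let $S(T)$ count the regular overrides of this kind in the first $T$ slots. A task that is not regular raises $Q$ by at most $1$. After slot $T$, therefore,
\[
0\le Q\le O(\sqrt T)+2a\sum_{t\le T}\epsilon_t-\Delta\,S(T).
\]
Thus $S(T)=o(T)$.

\emph{Step 4: the other overrides are rare.}
If a regular override has $d_{g_i,s}\ge d_{f_i,s}$, then~\eqref{eq:conf} gives
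\[
\tau_t<\hat d_{f_i,s}-\hat d_{g_i,s}\le2w_{g_i}.
\]
This means that $h_{g_i}(t)<4t/\lambda_t$. Each such override adds a sample to $g_i$, so their number in the first $T$ slots is at most $K(a+\max_{t\le T}4t/\lambda_t)=o(T)$.

Every regular task that is not an override has $I_i=f_i^*$, and the lemma follows.
\end{IEEEproof}

The count in Lemma~\ref{lem:learn} is at most $aT$, so its expectation is $o(T)$ by bounded convergence. The energy per task is bounded. Hence TAFO and the choices $f_i^*$ have the same limit superior in~\eqref{eq:budget}, which proves Theorem~\ref{thm:energy}.

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

All sums over $i$ range over the tasks of the first $T$ slots.

\subsection{Upper Bound on the Marginal Latencies}

Fix a type $s$. For each node $n$, discard the first $\Gamma_{n,s}$ tasks of this type that the plan sends to $n$. If the $q$th remaining task lies in slot $t$, then $q+\Gamma_{n,s}\le y_{n,s}(t)$, so $q\le\lceil c_{n,s}t\rceil$. We can therefore match it to the token $(n,q)$.

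For $\theta\in[0,1)$ let $U=\{n:d_{n,s}\le\theta\}$. By Lemma~\ref{lem:matching}(a), $\mu_i(\bd_s)\le\theta$ if and only if $\chi_i(U)=1$. The number of type-$s$ tasks with this property equals the size of a maximum matching into the tokens of $U$. The matching just constructed shows that, among the type-$s$ tasks,
\[
\#\{i:\mu_i(\bd_s)>\theta\}\le\#\{i:d_{\sigma_i,s}>\theta\}+\sum_n\Gamma_{n,s}.
\]
Integrating over $\theta$ and summing over the types gives
\begin{equation}\label{eq:opt}
\sum_i\mu_i(\bd_{s_i})\le\sum_id_{\sigma_i,s_i}+\Gamma(T).
\end{equation}

\subsection{Upper Bound on the Latency Queue}

Consider a task of type $s$ that is not a probe. If $Q<1$ before the task, then $Q<2$ after it. If $Q\ge1$, the algorithm ensures $\hat d_{I_i,s}\le\hat d_{g_i,s}+\tau_t$, and~\eqref{eq:mono} gives $\delta_i\le\tau_t$. The queue is always at least the sum of its increments $\delta_i$. After slot $T$, therefore,
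\begin{equation}\label{eq:queue}
\sum_{i\text{ not a probe}}\delta_i\le Q\le2+a\sum_{t\le T}\tau_t\le2+2a\sqrt{T\beta_T\lambda_T}.
\end{equation}

\subsection{Upper Bound on the Regret}

Let $i\in\A(t)$ have type $s$ and not be a probe. On $\mathcal G_t$, \eqref{eq:mono} and~\eqref{eq:conf} give
\[
d_{I_i,s}-\mu_i(\bd_s)\le\delta_i+2w_{I_i}(t).
\]
On $\mathcal G_t^c$ the left side is at most $\delta_i+2$. By~\eqref{eq:good}, these extra terms of $2$ have expected total at most $a$. For a probe, the left side is at most $1$.

Suppose that a task which is not a probe is the $q$th one sent to node $n$. Then $h_n(t)\ge1$ and $q\le h_n(t)+a\le2ah_n(t)$, so $w_n(t)\le\sqrt{2a\beta_T/q}$. At most $aT$ tasks are spread over $K$ nodes. By the Cauchy--Schwarz inequality,
\[
\sum_{i\text{ not a probe}}2w_{I_i}\le4\sqrt{2a\beta_T}\sqrt{KaT}\le6a\sqrt{KT\beta_T}.
\]
Combining these bounds with~\eqref{eq:probes}, \eqref{eq:opt}, and~\eqref{eq:queue}, we obtain
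\begin{align*}
TR(T)\le{}&\Ex\Gamma(T)+2a\sqrt{T\beta_T\lambda_T}+6a\sqrt{KT\beta_T}\\
&+\sqrt{KT}+aK+a+2 .
\end{align*}
If $T\ge K$, the second line is at most $4a\sqrt{KT\beta_T}$, and Lemma~\ref{lem:overdraft} gives both claims of the theorem. If $T<K$, then~\eqref{eq:regret} follows from $R(T)\le a$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $J=k|\Ed|$. Increasing $\alpha$ only strengthens the claim, so we may assume $\alpha=J+p-\varepsilon$ with $0<\varepsilon<1$. Let $\zeta=\varepsilon/(2J)$, and choose an integer $M$ so large that
\[
\xi:=(Jk+1)/M\le\zeta/8 .
\]

\subsection{The System}

All tasks have $L_s=W_s=1$. Every fog node has $\kappa_{n,s}=1$ and $b_n=2$, so its constraint is always slack. The device has budget $b_0=1/M$. When a type-$s$ task goes to node $n$, the device pays
\[
u_{n,s}=\eta_{n,s}=M^{kn+s}\ \ (n\ge1),\qquad u_{0,s}=\kappa_{0,s}=pM^{s}.
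\]
The latency of node $n$ is deterministic and equals $d_n=\frac12M^{-kKn}$. For fog nodes it is split equally between transmission and processing. Higher-numbered nodes are thus faster and more expensive.

A \emph{rung} is a triple $(j,m,s)$ with $\{j,m\}\in\Ed$, $j<m$, and $1\le s\le k$. Its \emph{value} is
\[
d_j/u_{m,s}=\tfrac12M^{-(kKj+km+s)} .
\]
Since $1\le km+s\le kK$, different rungs have different exponents. Number the rungs $r=1,\dots,J$ by increasing value. Their values satisfy $v_r\le v_{r+1}/M$.

\subsection{One Rung}

Let $B$ be a positive multiple of $M^{kK}$. To \emph{run} rung $r=(j,m,s)$ at scale $B$, make $\{0,j,m\}$ the accessible set for $kB/u_{m,s}$ slots. Each of these slots has one task of uniformly random type. The accessible set is a clique, because the device is adjacent to every fog node.

The \emph{base rule} sends the types below $s$ to $m$ and all other types to $j$. A \emph{saving} means a reduction in latency relative to this rule, and energy means the energy of the device. Three facts hold.

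\begin{enumerate}
\item[(F1)] The base rule spends at most $kB/M$ on the rung. Indeed, each of its decisions costs at most $u_{m,s}/M$.
\item[(F2)] Suppose that each type-$s$ task is moved to $m$ with probability $1-\xi$. The expected number of type-$s$ tasks is $B/u_{m,s}$, and $d_m\le d_j/M$. So the expected extra energy is at most $(1-\xi)B$, and the expected saving is at least $(1-\xi)(1-1/M)v_rB\ge(1-2\xi)v_rB$.
\item[(F3)] Every decision saves at most $v_r$ times the energy it costs. Indeed, a positive saving requires sending a type $s'\ge s$ to $m$, and it is then at most $d_j=v_ru_{m,s}\le v_ru_{m,s'}$.
\end{enumerate}

\subsection{The Environment and the Plan}

Fix a policy. We build the environment in epochs $q=1,2,\dots$. Let $T_q$ be the last slot of epoch $q$, with $T_0=0$. Choose a multiple $B_q$ of $M^{kK}$ with $B_q\ge q(T_{q-1}+1)$.

Epoch $q$ opens with $MB_q$ \emph{quiet} slots, in which only the device is accessible. If $p=0$, each quiet slot has one task of uniformly random type. If $p=1$, it has no task. In both cases no energy is spent, and a budget of $B_q$ accrues.

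Then run the rungs $1,2,\dots,J$ at scale $B_q$. End the epoch immediately after the first rung on which the policy's expected energy is below $(1-\zeta)B_q$, and call the epoch \emph{cut} at that rung. This expectation depends only on the part of the environment built so far. The construction therefore defines a deterministic environment.

If there is no such rung, call the epoch \emph{full}. When $p=1$, a full epoch ends with $\lfloor(1-\xi)B_q/\bar u\rfloor$ closing slots, where $\bar u=\frac1k\sum_su_{0,s}\ge1$. Each closing slot has one task of uniformly random type, and only the device is accessible. Every scheme spends between $(1-\xi)B_q-\bar u$ and $(1-\xi)B_q$ on these slots in expectation.

The plan follows the base rule, except that it applies (F2) on each rung at which an epoch is cut. In a cut or full epoch, its expected energy is at most
\[
JkB_q/M+(1-\xi)B_q=(1-1/M)B_q .
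\]
All of this is spent after the quiet slots. So its expected energy in the first $t$ slots is at most $(1-1/M)b_0t$ for every $t$. The first claim of the theorem thus holds with
\[
\gamma=\zeta v_1/(4M)\le1/M .
\]

\subsection{Overspending or Regret}

Assume that the policy satisfies~\eqref{eq:budget} at the device. Epoch $q$ has at most $(Jk+1)B_q=\xi MB_q$ slots that are not quiet, and $T_{q-1}=o(B_q)$. Hence
\begin{equation}\label{eq:length}
T_q\le(1+\xi+o(1))MB_q .
\end{equation}
The policy's expected energy up to slot $T_q$ is therefore at most
\begin{equation}\label{eq:allowance}
\big(\alpha(1+\xi)+o(1)\big)B_q .
\end{equation}

In a full epoch the policy spends at least
\[
\big(J(1-\zeta)+p(1-\xi)-o(1)\big)B_q\ge\Big(\alpha+\frac\varepsilon2-\xi-o(1)\Big)B_q
\]
in expectation. Since $(\alpha+1)\xi\le3J\xi\le3\varepsilon/16$, this contradicts~\eqref{eq:allowance} for large $q$. So all sufficiently late epochs are cut.

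Let a late epoch $q$ be cut at rung $r$. By~\eqref{eq:allowance}, the policy spends at most $2(J+1)B_q\le2\xi MB_q$ in expectation on the earlier rungs of this epoch. Their values are at most $v_r/M$. By (F3), the policy's expected saving in the epoch is at most
\[
(1-\zeta)v_rB_q+2\xi v_rB_q .
\]
By (F2), the plan saves at least $(1-2\xi)v_rB_q$. The difference is at least $(\zeta-4\xi)v_rB_q\ge\zeta v_1B_q/2$.

Earlier epochs change the total regret by at most $T_{q-1}=o(B_q)$. Therefore
\[
T_qR(T_q)\ge\big(\zeta v_1/2-o(1)\big)B_q .
\]
By~\eqref{eq:length}, $T_q\le2MB_q$ for large $q$. It follows that $\limsup_TR(T)\ge\gamma$, which proves Theorem~\ref{thm:lower}.

\end{document}
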